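# Multistage Utility Preference Robust Investment in Partially Complete Markets: A Quasi-Polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $T$-stage investment-consumption problem in which the set of plausible utility functions may depend arbitrarily on the history. The utilities are concave and nondecreasing with values in $[0,1]$. The market is partially complete: every claim on the next market outcome can be bought, while the remaining information cannot be hedged. The scenario tree is finite, and its branch probabilities are multiples of $1/b$, where $b$ is a power of two. We construct a randomized policy whose expected worst-case total utility is within $\varepsilon$ of the optimum. It uses $\exp(O(\log^{70}(bT/\varepsilon)))$ arithmetic operations and queries to one-stage data, although the tree may have exponentially many nodes. No stagewise independence, Markov property, smoothness or strong concavity is needed. The same bound applies to the number of error-free pairwise comparisons when a normalized history-dependent utility is elicited during the decision process. Because of the size of the exponent, this is a complexity result and not a practical method.

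**Key words:** preference robust optimization, state-dependent utility, partially complete market, scenario tree, quasi-polynomial algorithm, preference elicitation

## 1. Introduction

A long-term plan has to be judged by preferences that are only partly known and that may change with experience. Preference robust optimization (PRO) handles the first difficulty by evaluating each decision with the least favourable of the plausible utility functions; see Armbruster and Delage [2] and Hu and Mehrotra [8].

Liu, Chen and Xu [11] address both difficulties by attaching an ambiguity set of utility functions to every history. They prove that the resulting model, MS-PRO-SD, is time consistent, and they apply it to an investment-consumption problem. Their recursion, however, has one value function for each history. Their scenario tree and nested Benders methods visit the entire tree, and their use of stochastic dual dynamic programming (SDDP) relies on stagewise independence. They also ask how elicitation might be combined with optimization online. Both issues lead to the question of how many histories must be examined in order to act nearly optimally.

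Existing methods give an exponential answer when the total error is fixed. Conditional sampling builds trees of size exponential in $T$ [13]. The multilevel estimator of Şen, Hu and Kuhn [12] for nested expectations with Lipschitz integrands uses $O(\varepsilon^{-2}\log^{2T-2}(1/\varepsilon))$ scenarios. Leclère [10] proves a bound for SDDP that is polynomial in $T$, under stagewise independence.

The closest results allow general dependence and compute decisions only when they are needed. Goldberg and Chen [7] solve optimal stopping in time polynomial in $T$ for fixed accuracy. Cetin, Chen and Goldberg [4] treat packing problems, and Zhang and Jaillet [15] treat convex problems. The last two papers achieve total error $O(\varepsilon T)$ at a cost exponential in a power of $1/\varepsilon$. Elicitation methods such as that of Chen, Liu and Xu [5] concern a single utility function.

We show that quasi-polynomially many histories suffice when the market is partially complete, a notion due to Smith and Nau [14]. We are not aware of an earlier quasi-polynomial bound for this problem. The contributions are as follows.

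First, we solve the robust investment-consumption problem in such markets to total error $\varepsilon$, with work quasi-polynomial jointly in $T$ and $1/\varepsilon$. All bounded concave nondecreasing utilities are allowed. This matters for PRO because worst-case utilities are typically piecewise linear.

Second, we deduce a quasi-polynomial bound on the number of comparisons needed to act on an unknown history-dependent utility.

Third, we give a method for turning low-accuracy procedures into a high-accuracy one without curvature assumptions. We decompose the difference between an optimal policy and the current one into excursions that seldom change scale. Each excursion can be imitated with few nested conditional expectations. Combining the imitations removes an inverse polylogarithmic fraction of the duality gap.

Several ingredients are borrowed. The stopping recursion in Lemma 2 is that of [7]. Evaluating sampled quantities on demand follows [4, 9, 15]. Subtracting dual prices and solving a residual problem is the principle of cost scaling [6] and iterative refinement [1]. Our primal-dual pairs are bi-martingales [3], and Lemma 4 is modelled on sign-preserving decompositions of network flows.

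Section 2 presents the model and the main results. Section 3 develops the algorithm, and Section 4 concludes. All proofs are in the Electronic Companion.

## 2. Robust models

### 2.1. Models

Let $\xi_t=(m_t,s_t)$, $t=1,\dots,T$, be a process on a finite scenario tree. We call $m_t$ the market outcome and $s_t$ the signal. At history $h=\xi_{[t-1]}$ the investor has wealth $w_t$, with $w_1$ given. She spends $c_t\ge0$ on consumption and buys $x_t(m)\ge0$ units of a security that pays one if $m_t=m$. That security costs $\pi_t(m\mid h)$. The robust problem is

$$
\begin{aligned}
\text{(MS-PRO-SD)}\qquad \sup_{c,x}\ &\inf_{\mathfrak u}\ \mathbb E\sum_{t=1}^T \mathfrak u_t\big(r_t(c_t,\xi_t),\xi_{[t-1]}\big)\\
\text{s.t. }\ & c_t+\sum_m\pi_t(m\mid\xi_{[t-1]})\,x_t(m)\le w_t,\qquad w_{t+1}=x_t(m_t).
\end{aligned}
$$

The infimum is over all selections $\mathfrak u_t(\cdot,h)\in\mathcal U_t(h)$.

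**Assumption 1.** Each $\mathcal U_t(h)$ is a nonempty set of concave nondecreasing functions from $[0,\infty)$ to $[0,1]$. Each reward $r_t(\cdot,\xi_t)$ is nonnegative, concave and nondecreasing.

**Assumption 2.** There is a security with positive price for every market outcome, and none on signals. The conditional probabilities $p_t(m\mid h)$ and $p_t(s\mid h,m)$ are multiples of $1/b$, where $b$ is a power of two.

Prices, probabilities and ambiguity sets may be arbitrary functions of the history. An example of such a market is an arbitrage-free bond and binomial stock, traded subject to nonnegative wealth, together with untraded signals.

On a finite tree the infimum separates over histories, which is the rectangularity property of [11]. Put

$$U_t(c,h)=\inf_{\mathfrak u\in\mathcal U_t(h)}\mathbb E\big[\mathfrak u(r_t(c,\xi_t))\mid h\big].$$

This function is concave and nondecreasing in $c$, with values in $[0,1]$. The objective equals $\mathbb E\sum_tU_t(c_t,\xi_{[t-1]})$. With $V_{T+1}=0$, the value functions satisfy

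$$V_t(w,h)=\sup\Big\{U_t(c,h)+\mathbb E\big[V_{t+1}(x(m_t),(h,\xi_t))\mid h\big]:\ c+\sum_m\pi_t(m\mid h)x(m)\le w\Big\}.\tag{1}$$

### 2.2. Main result

A *query* names a history $h$. It returns either the prices and probabilities at $h$, or one value $U_t(c,h)$ up to a tolerance inverse polynomial in $bT/\varepsilon$. For the pairwise comparison sets of [2, 11], such a value is obtained from a one-stage linear program. We count real arithmetic operations and random draws at unit cost.

**Theorem 1.** Under Assumptions 1 and 2, for every $\varepsilon\in(0,1/2)$ there is a randomized feasible policy whose worst-case value, averaged over its random seed, is within $\varepsilon$ of the optimal value. Along any path it uses at most
$$\exp\big(O(\log^{70}(bT/\varepsilon))\big)$$
queries and operations. The implied constant is absolute.

**Corollary 1.** Suppose in addition that $r_t(c,\xi_t)=c$ and that each $\mathcal U_t(h)$ consists of one unknown function. Suppose that these functions vanish at $0$ and equal $1$ at a known level $\bar c$. If the investor correctly compares lotteries conditional on any specified history, then $\exp(O(\log^{70}(bT/\varepsilon)))$ comparisons, asked during the decision process, suffice for expected loss at most $\varepsilon$.

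### 2.3. Reformulation

Consider a complete binary tree of depth $D$ with a uniformly random path. We write $u,v$ for nodes, $u0,u1$ for the children of $u$, and $e$ for the random leaf. Let $P(u)$ be the probability of reaching $u$, and let $\mathbb E_u$ denote expectation given $u$. Stopping times are identified with random nodes.

For a set $A$ of internal nodes, an *$A$-martingale* is a process $Z$ such that
$$Z_u=\tfrac12(Z_{u0}+Z_{u1}),\qquad Z_{u0}=Z_{u1}\ \text{ whenever } u\notin A.$$
The product of an $A$-martingale and an $A^c$-martingale is a martingale, because only one factor moves at each node.

Label each internal node as a market node or a signal node, and let $A_0$ be the set of market nodes. Give each leaf a concave nondecreasing function $\varphi_e:[0,\infty)\to[0,1]$, and define

$$\mathrm{val}=\sup\{\mathbb E\,\varphi_e(X_e):\ X\ge0 \text{ is an $A_0$-martingale starting at } 1\}.\tag{2}$$

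**Theorem 2.** For $\varepsilon\in(0,1/2)$, the value (2) can be estimated within $\varepsilon$, with probability at least $2/3$, in $\exp(O(\log^{70}(D/\varepsilon)))$ operations. The algorithm needs only node labels and values of the $\varphi_e$ up to a tolerance inverse polynomial in $D/\varepsilon$.

After deflating wealth, every value in (1) is a multiple of a value of the form (2). Theorem 1 follows from this in EC.8.

## 3. Computational schemes

### 3.1. Layers of conditional expectations

Let $\Lambda\ge D$ be an integer larger than a suitable absolute constant, and let $L=\lceil\log_2\Lambda\rceil$. *Polynomial* means $\Lambda^{O(1)}$ with an absolute exponent. Fix $A\in\{A_0,A_0^c\}$.

A *layer* is a table with polynomially many entries at each node. Each entry is specified by a polynomial-time procedure that may query the input and read earlier layers. If the procedure is deterministic, the entry is its output. If it is randomized, its output must be polynomially bounded, and the entry may be any number within $\zeta$ of its mean. An object is *available* if it can be evaluated or simulated in polynomial time from the layers already built.

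We take $\zeta=\Lambda^{-C}$. A term is *negligible* if it is bounded by $\Lambda^{O(1)}\zeta$ with an exponent independent of $C$. The absolute constant $C$ is chosen last, so negligible terms are smaller than every other power of $1/\Lambda$ that occurs. All statements below hold for every admissible choice of the estimates.

**Lemma 1.** A number available after $r$ layers, with $r$ at most polynomial, can be computed in $\Lambda^{O(r)}$ operations with success probability at least $2/3$.

It therefore suffices to use polylogarithmically many layers.

We often use the following construction. Let $W$ be a polynomially bounded available random variable on the subtree of $v$. Let $d_u$ be half the difference between the estimates of $\mathbb E_{u0}W$ and $\mathbb E_{u1}W$. The *splitting* of $W$ is the following pair $(M,R)$:

- $M$ is the $A$-martingale starting at $0$ with increments $\pm d_u$ at $u\in A$;
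- $R$ is the $A^c$-martingale starting at the estimate of $\mathbb E_vW$ with increments $\pm d_u$ at $u\notin A$.

With exact expectations, $M_u+R_u=\mathbb E_uW$, and $R_e$ is the orthogonal projection of $W$ onto the terminal values of $A^c$-martingales. Estimation changes $M$ and $R$ negligibly at every node.

### 3.2. Stopping with trading

A *stopping tree* is a rooted subtree that contains both children or neither child of each of its nodes. A randomized rule is *nonanticipative* if its action at a node depends only on that node and on internal random draws. Its output is *balanced* if the average of the output over the internal draws, viewed as a function of the leaf, is the terminal value of an $A$-martingale starting at $0$.

**Lemma 2.** Let $\mathcal R$ be an available stopping tree, and let $\mathcal X\subset[-1,1]$ be a given set of polynomial size containing $0$. Let $\rho_u(x)\in[-1,1]$ be available for $u\in\mathcal R$ and $x\in\mathcal X$. For $\eta\in[1/\Lambda,1]$, $O(\eta^{-12})$ further layers give a nonanticipative rule with the following properties.

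The rule stops at some $\tau\in\mathcal R$, outputs a balanced $X\in[-1,1]$, and declares the outcome regular or exceptional. On regular outcomes $X\in\mathcal X$. Moreover,
$$\mathbb E\big[\rho_\tau(X)\mathbf 1_{\rm reg}-\mathbf 1_{\rm exc}\big]\ \ge\ \mathbb E\,\rho_{\tau^*}(X^*_{\tau^*})-\eta$$
for every stopping time $\tau^*$ in $\mathcal R$ and every $A$-martingale $X^*$ starting at $0$ with $X^*_{\tau^*}\in\mathcal X$.

We shall need this lemma only for inverse polylogarithmic $\eta$. Balance is enough for feasibility because concavity will let us replace a random output by its average.

### 3.3. Excursions and plans

Put
$$z_0=\Lambda^{-5},\qquad \omega=\frac1{40L},\qquad \mathcal G=\Lambda^{-7}\mathbb Z\cap[-2\Lambda,2\Lambda].$$

**Definition 1.** An *excursion* from an internal node $v$ is a $\mathcal G$-valued $A$-martingale $Z$ with $|Z_v|\le z_0$, stopped at the first later node where $|Z|\le z_0$. The nodes before that stop are *live*. Live nodes other than $v$ are *large*.

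The excursion is *calm* if, for every large node $u$ and all stopping times $u=\sigma_0\le\sigma_1\le\cdots$,
$$\mathbb E_u\,\#\big\{i:\ \sigma_{i+1}\text{ is large and } |Z_{\sigma_{i+1}}-Z_{\sigma_i}|>\omega|Z_{\sigma_i}|\big\}\le C_0L^3.$$
Here $C_0$ is the absolute constant obtained in EC.5.

**Definition 2.** A *payoff system* consists of available leaf gains $g_e$, leaf charges $f_e(z)$ for $z\in\mathbb R$, and tolls $q_u$ at internal nodes. All take values in $[0,\Lambda^3]$, and
$$f_e(tz)\le3f_e(z)\qquad\text{whenever } |t-1|\le3\omega.\tag{3}$$

An excursion pays the toll at each live internal node. If it is live at the leaf, it receives $g_e$ and pays $f_e(Z_e)$. At a node $u$, let $\Gamma_u$ and $C_u$ be its conditional expected remaining receipts and payments, including the toll at $u$. Its *value* and *stake* are
$$a_u=\Gamma_u-C_u,\qquad S_u=z_0+\Gamma_u+C_u\le\Lambda^5.$$

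**Definition 3.** A *plan* from $(v,z)$ is an available nonanticipative rule that either retires at some node or stays live through the leaf. It outputs an amount $Z$ such that $Z-z$ is balanced. It receives and pays as an excursion does. Its *cost* is its expected payment, and its *value* is its expected receipt minus its cost.

A *family* assigns a plan to every $(u,z)$ with $z\in\mathcal G$. If $|z|\le z_0$, the assigned plan retires at once with output $z$. If $u$ is a leaf and $|z|>z_0$, it stays live with output $z$.

The next lemma turns a constant-factor bound on cost into near-optimality.

**Lemma 3.** Fix a payoff system and $\eta\in[1/(10^5L),1]$. Suppose that a family $\Sigma$ satisfies
$$\mathrm{cost}\,\Sigma(u,Z_u)\le4S_u$$
at every large node of every calm excursion. Then $O(L^{64})$ further layers give a family $J$ satisfying
$$\mathrm{value}\,J(u,Z_u)\ge a_u-\eta S_u$$
at all such nodes.

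The hypothesis can be removed by raising the payments gradually from a tiny level.

**Proposition 1.** Fix a payoff system and let $\eta=1/(10^4L)$. In $O(L^{65})$ further layers one obtains, for each internal node $v$, a plan from some $(v,z)$ with $|z|\le z_0$ that is live at $v$. Its value is at least $a_v-\eta S_v$ for every calm excursion from $v$. Its output satisfies $|Z|\le6\Lambda$, and $|Z|\le3z_0$ if it retires.

### 3.4. Reduction of the duality gap

A general martingale may change scale at every step. It can nevertheless be cut into calm excursions with little overlap.

**Lemma 4.** Let $Z^*$ be an $A$-martingale starting at $0$ at the root, with $|Z^*|\le\Lambda$. There is a collection $\mathcal E$ of calm excursions with the following properties.

1. At most $24L$ of them are live at any node.
2. For every leaf $e$ there are at most $D$ weights $\alpha_i\ge0$ with sum $1$. The excursions live at $e$ correspond to distinct indices $i$, and each has amount within $z_0$ of $\alpha_iZ_e^*$. For all other indices, $|\alpha_iZ^*_e|\le2z_0$.

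The algorithm never finds this collection. Its existence is used to prove the following improvement step.

**Proposition 2.** Let $G_e:\mathbb R\to\mathbb R$ be available, concave and $\Lambda$-Lipschitz, with $G_e(0)=0$. Suppose that $G_e\le\mu_e\le\Lambda$ for available $\mu_e$, and that $\mathbb E\mu_e\le\delta$ for a given $\delta\in[1/\Lambda,\Lambda]$.

In $O(L^{66})$ further layers one obtains a polynomially bounded $A$-martingale $Z$ starting at $0$ with the following property. If some $A$-martingale $Z^*$ starting at $0$ satisfies $|Z^*|\le\Lambda$ and $\mathbb EG_e(Z^*_e)\ge\delta/4$, then
$$\mathbb E\,G_e(Z_e)\ \ge\ \frac{\delta}{3\cdot10^4L^2}.$$

The dual of (2) has the same form as the primal, with market and signal nodes exchanged. Applying Proposition 2 to both sides $O(L^3)$ times gives Theorem 2.

## 4. Concluding remarks

In a partially complete market, arbitrary history dependence of the ambiguity sets does not require exponential computation. Nor does a history-dependent utility require exponentially many questions, provided that they may be asked while decisions are being made.

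We have not proved this for general incomplete markets, including the nine-asset example of [11]. Lemma 4 uses the fact that wealth can be divided freely among the children of a market node, and we have no substitute when it cannot. Additional portfolio constraints and the state-independent model of [11] are also outside the theorem. We made no effort to reduce the exponent 70, and we report no numerical tests.

## References

1. Adil D, Kyng R, Peng R, Sachdeva S (2019) Iterative refinement for $\ell_p$-norm regression. *Proc. SODA*.
2. Armbruster B, Delage E (2015) Decision making under uncertainty when preference information is incomplete. *Management Sci.* 61.
3. Aumann RJ, Hart S (1986) Bi-convexity and bi-martingales. *Israel J. Math.* 54.
4. Cetin S, Chen Y, Goldberg DA. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
5. Chen B, Liu J, Xu H. Maximum utility split method for utility preference elicitation. arXiv:2606.12868.
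6. Goldberg AV, Tarjan RE (1990) Finding minimum-cost circulations by successive approximation. *Math. Oper. Res.* 15.
7. Goldberg DA, Chen Y. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
8. Hu J, Mehrotra S (2015) Robust decision making over a set of random targets or risk-averse utilities with an application to portfolio optimization. *IIE Trans.* 47.
9. Kearns M, Mansour Y, Ng AY (2002) A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.
10. Leclère V. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.
11. Liu J, Chen Z, Xu H. Multistage utility preference robust optimization. arXiv:2109.04789.
12. Şen B, Hu Y, Kuhn D. Multistage conditional compositional optimization. arXiv:2604.14075.
13. Shapiro A, Nemirovski A (2005) On complexity of stochastic programming problems. *Continuous Optimization*, Springer.
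14. Smith JE, Nau RF (1995) Valuing risky projects: option pricing theory and decision analysis. *Management Sci.* 41.
15. Zhang J, Jaillet P. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

# Electronic Companion

## EC.1. Proof of Lemma 1

Estimate each mean by an average of independent samples. Given the earlier layers, Hoeffding's inequality shows that polynomially many samples give error at most $\zeta$, except with probability $2^{-3\Lambda}$. There are at most $2^{D+1}\Lambda^{O(1)}$ entries in all. Hence all entries are accurate with probability at least $2/3$.

Compute an entry only when it is first requested, and store it. Each entry requests polynomially many entries from earlier layers, so the work is $\Lambda^{O(r)}$. The algorithm aborts if it exceeds this bound. ∎

## EC.2. Proof of Lemma 2

All processes are stopped at the terminal nodes of $\mathcal R$. Norms and inner products are those of their terminal values in $L^2$.

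**Step 1. Optimal stopping, following [7].** Let $\ell^1_u\in[0,1]$ be available losses. Given $\ell^j\ge0$, let $W^j$ be the minimum of $\ell^j$ along the path. Subtract $\zeta$ from an estimate of $\mathbb E_uW^j$ and take the positive part. This gives $w^j_u\ge0$ with
$$\mathbb E_uW^j-2\zeta\le w_u^j\le\mathbb E_uW^j.$$
Put $\ell^{j+1}=\ell^j-w^j$. Since $W^j\le\ell_u^j$ on every path through $u$, we have $0\le\ell^{j+1}\le\ell^j$.

Evaluating the recursion at the terminal node gives $\sum_{j\le k}W^j\le1+2k\zeta$. As $W^j$ is nonincreasing in $j$, it follows that $W^{k+1}\le1/k+2\zeta$. We may therefore stop at the first node where $\ell^{k+1}\le1/k+2\zeta$.

For every stopping time $\sigma$, the quantity $\mathbb E[\ell^1_\sigma-\ell_\sigma^{k+1}]$ is within $2k\zeta$ of the constant $\sum_{j\le k}\mathbb EW^j$. Our stopping time is thus optimal up to $1/k$ and a negligible term. It uses $O(k)$ layers.

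**Step 2. Pricing the balance condition.** Let $\gamma=\eta/102$, $N=\lceil\gamma^{-4}\rceil$ and $Y^1=0$. For $j=1,\dots,N$, find a stopping time $\tau_j$ and a number $X_j\in\mathcal X$, determined at $\tau_j$, that maximize
$$\mathbb E\big[\rho_\tau(X)-Y^j_\tau X\big]$$
up to $\gamma$. Let $(M^j,R^j)$ be the splitting of $X_j$, and put $Y^{j+1}=Y^j+\gamma R^j$. Each $Y^j$ is exactly an $A^c$-martingale, and $\|R^j\|\le2$.

The maximization is a stopping problem with reward $\max_x\{\rho_u(x)-Y_u^jx\}$. By Doob's inequality, the pathwise maximum of the absolute reward has norm at most $1+4\gamma N=O(\gamma^{-3})$. Clipping the reward at a level $O(\gamma^{-7})$ therefore changes every stopped expectation by at most $\gamma/4$. Step 1 then applies with $k=O(\gamma^{-8})$. All $N$ iterations use $O(\gamma^{-12})$ layers.

Write $\bar\rho_j=\mathbb E\rho_{\tau_j}(X_j)$. Let $\rho^*\ge-1$ be the best value of a pair $(\tau^*,X^*)$ as in the statement. Every such pair satisfies $\mathbb E[Y^j_{\tau^*}X^*_{\tau^*}]=0$, so
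$$\langle Y^j,X_j\rangle\le\bar\rho_j-\rho^*+\gamma.$$
Also, $\langle Y^j,R^j\rangle$ differs negligibly from $\langle Y^j,X_j\rangle$. Expanding $\|Y^{j+1}\|^2$ and summing gives
$$\|Y^{N+1}\|^2\le2\gamma\sum_{j=1}^N(\bar\rho_j-\rho^*+4\gamma).$$
Let $M$ and $R=Y^{N+1}/(\gamma N)$ be the averages of the $M^j$ and the $R^j$. We obtain
$$\frac1N\sum_j\bar\rho_j\ge\rho^*-4\gamma,\qquad \|R\|^2\le\frac6{\gamma N}\le6\gamma^3.\tag{4}$$

**Step 3. Exact balance.** Let $\sigma$ be the first node that is terminal in $\mathcal R$ or has a child with $|R|>\gamma/2$. By (4), $|R|\le\gamma/2$ at the root of $\mathcal R$, and hence at $\sigma$. The offending child is taken with probability at least $1/2$. By the maximal inequality, $\sigma$ is therefore nonterminal with probability at most $2\cdot6\gamma^3/(\gamma/2)^2=48\gamma$.

Draw $j$ uniformly from $\{1,\dots,N\}$, and independently raise a flag with probability $\gamma$. If there is no flag and $\tau_j\le\sigma$, stop regularly at $\tau_j$ with $X=X_j$. Otherwise stop exceptionally at $\sigma$ with
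$$X=\frac{(1-\gamma)\big(M_\sigma-N^{-1}\sum_{i:\tau_i\le\sigma}X_i\big)}{\gamma+(1-\gamma)\nu},\qquad \nu=\frac{\#\{i:\tau_i>\sigma\}}N.$$
The denominator is the probability of an exceptional outcome given the path. The internal average of $X$ is therefore exactly $(1-\gamma)M_\sigma$, so $X$ is balanced.

Up to a negligible term, $M_\sigma=N^{-1}\sum_i\mathbb E_\sigma X_i-R_\sigma$. The second factor in the numerator thus has absolute value at most $\nu+\gamma$, which gives $|X|\le1$.

Exceptional outcomes have probability at most $49\gamma$. By (4), the total loss is at most $4\gamma+98\gamma=\eta$. ∎

## EC.3. Proof of Lemma 3

We build families $J^0=\Sigma,J^1,\dots,J^n$, where $n=O(L^4)$ is fixed in Step 3. Put $\eta'=\eta/(210n)$.

**Step 1. Construction.** Given $J^k$, define a plan $J^+(u,z)$ at each internal node $u$. It stays live at $u$, sends amounts $z\pm d\in\mathcal G$ to the children, and continues with $J^k$. We require $d=0$ if $u\notin A$, and otherwise choose $d$ to maximize the estimated value. At leaves let $J^+=J^k$.

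Fix an internal node $v$, an amount $z\in\mathcal G$ with $|z|>z_0$, and a scale $S=2^iz_0\le2\Lambda^5$ with $i\ge0$. The *band* is $\{z'\in\mathcal G:|z'-z|\le\omega|z|\}$. Let $Q(v,u)$ be the sum of tolls from $v$ up to, but excluding, $u$. Call $u$ *safe* if
$$Q(v,u)+\text{estimated cost of }\Sigma(u,z')\le17S$$
for some $z'$ in the band. If $v$ is unsafe, discard this scale. Otherwise let $\mathcal R$ be the largest stopping tree rooted at $v$ that consists of safe nodes.

At a safe node, every real $z''$ with $|z''-z|\le\omega|z|$ has a *fallback plan*: run $\Sigma(u,z')$ and multiply its output by $z''/z'$. This factor is within $3\omega$ of $1$. By (3), the cost of the fallback plus $Q(v,u)$ is at most $52S$.

Apply Lemma 2 with accuracy $\eta'$, with $\mathcal X$ corresponding to the band under $z'=z+\omega|z|x$, and with
$$\rho_u(x)=\frac{\text{estimated value of }J^+(u,z+\omega|z|x)-Q(v,u)}{52S}$$
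clipped to $[-1,1]$.

The resulting plan stays live until $\tau$ and continues from the amount $z+\omega|z|X$. It uses the fallback if the outcome is exceptional or if $\rho_\tau(X)=-1$. Otherwise it uses $J^+$. Its change in amount is balanced: $X$ is balanced, and the internal probability of starting a given continuation at $u$ depends only on $u$. Up to a negligible term, its value is at least
$$52S\,\mathbb E\big[\rho_\tau(X)\mathbf 1_{\rm reg}-\mathbf 1_{\rm exc}\big].\tag{5}$$

Let $J^{k+1}(v,z)$ be the plan of largest estimated value among these plans and $\Sigma(v,z)$. All triples $(v,z,S)$ share the same layers, since a node has at most $D$ ancestors. One iteration uses $O(\eta'^{-12})=O(L^{60})$ layers.

**Step 2. One phase of an excursion.** Fix a calm excursion $Z$. At large nodes put
$$\mathrm{err}_k(u)=\big(a_u-\mathrm{value}\,J^k(u,Z_u)\big)^+,$$
and put $\mathrm{err}_k=0$ elsewhere. The error vanishes at leaves, and $\mathrm{err}_0(u)\le5S_u$.

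Let $v$ be a large internal node, let $z=Z_v$, and choose the scale with $S_v\le S<2S_v$. Let $\tau^*$ be the first node $u$, starting from $v$, at which one of the following holds:

- (a) $u$ is a leaf;
- (b) some child $u'$ has $|Z_{u'}|\le z_0$ or $|Z_{u'}-z|>\omega|z|$;
- (c) $Q(v,u)+S_u>2S$.

The process $Q(v,u)+S_u$ is a positive martingale, so it at most doubles in one step. It is therefore at most $4S$ up to and including $\tau^*$. All these nodes are large and have $Z_u$ in the band. By the hypothesis on $\Sigma$ they are safe, so $\tau^*$ is a stopping time in $\mathcal R$.

Let $v_1$ be the node following $\tau^*$, with error zero if $\tau^*$ is a leaf. The split made by $Z$ at $\tau^*$ is among those considered by $J^+$. Hence, up to a negligible term,
$$\mathrm{value}\,J^+(\tau^*,Z_{\tau^*})\ge a_{\tau^*}-\mathbb E_{\tau^*}\mathrm{err}_k(v_1).$$
The right side is at most $4S$, so clipping $\rho$ from above preserves this lower bound. We also have $\mathbb E_v[a_{\tau^*}-Q(v,\tau^*)]=a_v$.

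Use Lemma 2 with $X^*=(Z-z)/(\omega|z|)$, together with (5). Since $52S<104S_v$, we obtain
$$\mathrm{err}_{k+1}(v)\le105\eta'S_v+\mathbb E_v\mathrm{err}_k(v_1).\tag{6}$$

**Step 3. The number of phases.** Call the passage from $v$ to $v_1$ a phase. Start a new phase at $v_1$ if it is large and internal.

By the maximal inequality, (c) holds at $\tau^*$ with probability at most $1/2$. In case (b), the path moves to an offending child with probability at least $1/2$. Thus, with conditional probability at least $1/4$, each phase either is the last one or produces a change counted in Definition 1. The expected number of phases from any large node is therefore at most $4(C_0L^3+1)$.

The phases after a given starting node depend only on that node. Repeated use of Markov's inequality shows that more than $j\lceil8(C_0L^3+1)\rceil$ phases occur with probability at most $2^{-j}$. Take $j=11L$, and let $n$ be this number of phases.

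The stake is a supermartingale, so iterating (6) gives
$$\mathrm{err}_n(v)\le105n\eta'S_v+5\Lambda^5\Lambda^{-11}\le\eta S_v.$$
The family $J=J^n$ uses $O(L^{64})$ layers. ∎

## EC.4. Proof of Proposition 1

For $i=0,\dots,10L$, define system $i$ by setting all gains to zero and truncating all charges and tolls at $2^iz_0/(D+1)$. Truncation preserves (3), and it has no effect when $i=10L$.

In system $0$, holding the amount fixed until the leaf costs at most $z_0$. This gives a family with cost at most $2S_u$ at the large nodes of calm excursions.

Suppose that a family has this property in system $i$. In system $i+1$ its costs at most double, while the stakes do not decrease. It therefore satisfies the hypothesis of Lemma 3. With accuracy $1$, that lemma gives a family whose cost in system $i+1$ is at most $C_u+S_u\le2S_u$.

The family for system $10L$ satisfies the hypothesis of Lemma 3 in the original system. Apply the lemma once more, with accuracy $\eta/2$. Form $J^+$ from the resulting family as in EC.3, and choose the plan $J^+(v,z)$ of largest estimated value among $z\in\mathcal G$ with $|z|\le z_0$. Since $S_v\ge\frac12(S_{v0}+S_{v1})$, its value is at least $a_v-\eta S_v$ for every calm excursion from $v$.

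An execution rescales its output only when it invokes a fallback, which belongs to the preceding family in this induction. This happens at most $10L+1$ times, and $(1+3\omega)^{10L+1}<3$. Before rescaling, the output lies in $\mathcal G$, and it has absolute value at most $z_0$ on retirement. The stated bounds follow. ∎

## EC.5. Proof of Lemma 4

**Step 1. Decomposition.** If $Z_u^*\ne0$, let $y_u\ge|Z_u^*|$ be the average of $(\operatorname{sign}(Z_u^*)Z^*_{u'})^+$ over the children $u'$. Give the edge $u\to u'$ the weight $|Z_u^*|/y_u$ if $Z^*_uZ^*_{u'}>0$, and the weight $0$ otherwise.

Let $\beta(v,u)\in[0,1]$ be the product of the weights from $v$ to $u$. By the choice of weights,
$$O^v_u=\beta(v,u)Z_u^*$$
is an $A$-martingale on the subtree of $v$, and it never changes sign.

Define cut nodes along each path as follows. The node $v_0$ is the root, and $v_{i+1}$ is the first later node with $\beta(v_i,v_{i+1})\le1/2$. For a cut node $v$, let $\sigma$ be the next cut node, if there is one. Define the *piece* $Z^v_u=\alpha^v_uZ^*_u$, where
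$$\alpha_u^v=\begin{cases}1-\beta(v,u)&\text{up to }\sigma,\\ (1-\beta(v,\sigma))\,\beta(\sigma,u)&\text{after }\sigma.\end{cases}$$
Up to $\sigma$ the piece equals $Z^*-O^v$. Afterwards it is a fixed multiple of $O^\sigma$. It is therefore an $A$-martingale starting at $0$.

Let $v_0,\dots,v_m$ be the cut nodes up to $u$. For $i<m$,
$$\alpha_u^{v_i}=\beta(v_{i+1},u)-\beta(v_i,u)\le2^{-(m-i-1)}.$$
The weights thus sum to $1-\beta(v_0,u)$. This equals $1$ below the root, because $Z^*$ starts at $0$. At most $6L+2\le8L$ pieces satisfy $|Z^v_u|>z_0/2$.

**Step 2. Rounding.** Round the increments of each piece symmetrically to multiples of $\Lambda^{-7}$. This gives a $\mathcal G$-valued $A$-martingale $\tilde Z^v$ within $z_0/\Lambda$ of $Z^v$.

Start an excursion following $\tilde Z^v$ at every node where $|\tilde Z^v|\le z_0$ and some child has $|\tilde Z^v|>z_0$. At any node, at most $8L$ excursions are large and at most $16L$ start. This proves assertion 1. Assertion 2 holds with the weights $\alpha^v_e$ of the internal cut nodes, since a cut node at the leaf has weight zero.

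**Step 3. Calmness.** Consider an index $i$ counted in Definition 1. The unrounded piece has absolute value at least $z_0/2$ at $\sigma_i$ and $\sigma_{i+1}$, and its relative change exceeds $\omega/2$. At most one index satisfies $\sigma_i<\sigma\le\sigma_{i+1}$.

Before $\sigma$ we have $Z^v=\lambda O^v$, where $\lambda=(1-\beta(v,\cdot))/\beta(v,\cdot)$ is nondecreasing and less than $1$. At the nodes in question, $\lambda\ge z_0/(2\Lambda)$ and $|O^v|\ge z_0/2$. Either $\lambda$ grows by a factor exceeding $1+\omega/8$, or $|O^v|$ has relative change exceeding $\omega/8$. The first alternative occurs $O(L/\omega)$ times.

Both $|O^v|$ and, from $\sigma$ onwards, $|Z^v|$ are martingales with values in $[0,\Lambda]$. It remains to count relative changes above $\omega/8$ of such a martingale $X$, made from levels at least $z_0/2$. Put
$$t_i=\frac{X_{\sigma_{i+1}}-X_{\sigma_i}}{X_{\sigma_i}+z_0}.$$
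Each $t_i$ has conditional mean zero, and the terms $\log(1+t_i)$ telescope. Hence
$$\mathbb E\sum_i\big(t_i-\log(1+t_i)\big)\le\log(1+\Lambda/z_0)=O(L).$$
Every summand is nonnegative. A counted change has $|t_i|\ge\omega/24$, so it contributes at least a constant times $\omega^2$. The expected count is $O(L/\omega^2)=O(L^3)$. For the part after $\sigma$, the same argument is applied to the times $\max(\sigma_i,\sigma)$. ∎

## EC.6. Proof of Proposition 2

**Step 1. The payoff system.** Put $g_e=2(\mu_e+\delta)\le4\Lambda$ and $f^\circ_e=g_e-G_e$. Then $f_e^\circ$ is convex, $f_e^\circ(0)=g_e$, and $f_e^\circ\ge g_e/2\ge1/\Lambda$. For $0<t\le1$, convexity gives
$$f_e^\circ(tz)\le(2-t)f_e^\circ(z)\le f_e^\circ(z)/t.$$

With $r=1+3\omega$, define
$$f_e(z)=\min\Big\{\Lambda^3,\ \min_{k=0,1,\dots}2^kf_e^\circ(z/r^k)\Big\}.$$
Only $k\le4L$ matters, and for these indices $r^k\le2$. If $|t-1|\le3\omega$, replacing $k$ by $k+1$ gives $f_e(tz)\le2(r/t)f_e(z)\le3f_e(z)$. Thus (3) holds.

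For $|z|\le6\Lambda$ we have $f^\circ_e(z)\le\Lambda^3$, so $f_e(z)=2^kf_e^\circ(z/r^k)$ for some $k\le4L$. Concavity and $G_e(0)=0$ give
$$G_e(z/2)\ge\frac{r^k}2G_e(z/r^k)=\frac{r^k}{2}\big(g_e-f_e^\circ(z/r^k)\big)\ge\frac12\big(g_e-f_e(z)\big).\tag{7}$$

Suppose that $Z^*$ exists, and take the collection $\mathcal E$ of Lemma 4. For $E\in\mathcal E$, let $P(E)$ be the probability of its starting node. Let $a(E)$ and $S(E)$ be its value and stake there when all tolls are zero.

We have $g_e-f_e\ge G_e$ and $\sum_iG_e(\alpha_iZ_e^*)\ge G_e(Z_e^*)$. Therefore
$$\sum_EP(E)a(E)\ge\delta/4-2D\Lambda z_0\ge\delta/5.\tag{8}$$
By convexity, a live amount $z$ at $e$ satisfies $g_e+f_e(z)\le2g_e+f^\circ_e(Z_e^*)+\Lambda z_0$. Both $\mathbb Eg_e$ and $\mathbb Ef_e^\circ(Z^*_e)$ are at most $4\delta$. Hence
$$\sum_EP(E)S(E)\le24L\cdot13\delta+24LDz_0\le313L\delta.\tag{9}$$

**Step 2. Choosing tolls.** The *mass* of a toll vector on a set of nodes is the sum of $P(u)q_u$ over that set. Start with $q^0_u=\delta/(5000L^2D)$ at every internal node.

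For $j=0,\dots,5L$, apply Proposition 1 with tolls $q^j$. *Keep* a node if its toll is positive and its plan has nonnegative estimated value. Let $q^{j+1}=2q^j$ on kept nodes and $q^{j+1}=0$ elsewhere. A plan pays the toll at its starting node and receives at most $4\Lambda$. All tolls therefore remain below $10\Lambda$.

We claim that, for some $j$, the kept nodes have $q^j$-mass at least $\delta/(10^4L^2)$.

Suppose not. Then every $q^j$ has total mass at most $\delta/(5000L^2)$. Let $p_j(E)$ be the conditional expected toll paid by $E$ under $q^j$. The overlap bound gives
$$\sum_EP(E)p_j(E)\le\frac{24\delta}{5000L}.$$
With $\eta=1/(10^4L)$, inequalities (8) and (9) yield
$$\sum_EP(E)\Big(a(E)-2\eta S(E)-2\sum_jp_j(E)\Big)\ge(0.2-0.063-0.058)\,\delta>0.$$

Choose $E$ for which the bracket is positive. For every $j$, the plan at its starting node has value at least
$$a(E)-p_j(E)-\eta\big(S(E)+p_j(E)\big)>\eta z_0.$$
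That node is therefore always kept. Its toll at step $5L$ is at least $\Lambda^3/(5000L^2)>10\Lambda$, a contradiction. This proves the claim.

**Step 3. Combining plans.** Fix $j$ as in the claim. Walk down the random path, and launch the plan of a kept node whenever no plan is live there. Each plan uses fresh random draws. A plan that retires at a node leaves that node free for a new launch.

Let $W=g_e-f_e(Z')$ if some plan is live at the leaf with output $Z'$, and let $W=0$ otherwise. Every launched plan has nonnegative value up to a negligible term. The toll of every kept node on the path is paid. Consequently, up to a negligible term,
$$\mathbb EW\ge\delta/(10^4L^2).$$

Let $Z^{\rm tot}$ be the sum, over launched plans, of output minus initial amount. It is balanced, because the internal probability of a launch at $u$ depends only on $u$. It is within $4Dz_0$ of $Z'$ if a plan is live at the leaf, and within $4Dz_0$ of zero otherwise. By (7),
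$$G_e(Z^{\rm tot}/2)\ge W/2-2\Lambda^{-3}.$$

Let $Z$ be the $A$-part of the splitting of $Z^{\rm tot}/2$. By balance, $Z_e$ differs negligibly from the internal average of $Z^{\rm tot}/2$. Jensen's inequality gives
$$\mathbb EG_e(Z_e)\ge\frac{\delta}{2\cdot10^4L^2}-3\Lambda^{-3}.$$

The algorithm performs this construction for every $j$ and returns the martingale with the largest estimate of $\mathbb EG_e(Z_e)$. This gives the stated bound. The construction does not use $Z^*$, and it takes $O(L^{66})$ layers. ∎

## EC.7. Proof of Theorem 2

Let $K$ be the least integer that is at least $D$, $6/\varepsilon$ and a sufficiently large absolute constant. Put $\Lambda=K^{14}$.

**Step 1. Bounded data.** Interpolate $\varphi_e$ linearly on $\{0,1/K,\dots,K\}$, and extend it as a constant beyond $K$. The interpolant is at most $\varphi_e$.

For a feasible $X$, the process $X'=(1-1/K)X+1/K$ is also feasible. The interpolant at $X'_e$ is at least $(1-1/K)\varphi_e(X_e)-\mathbf 1\{X_e'>K\}$. By Markov's inequality, interpolation lowers the value by at most $2/K$.

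Query the grid values within $1/K$, clip them to $[0,1]$, and take their least concave nondecreasing majorant $\hat\varphi_e$. It is within $1/K$ of the interpolant, has slopes in $[0,K]$, and is constant beyond $K$. The corresponding value $\widehat{\mathrm{val}}$ is within $3/K$ of $\mathrm{val}$.

**Step 2. Duality.** For $y\in[0,K]$, put $\psi_e(y)=\max_{x\ge0}(\hat\varphi_e(x)-xy)$. This function is convex, takes values in $[0,1]$, and has slopes in $[-K,0]$.

Consider an $A_0$-martingale $X$ starting at $1$ and an $A_0^c$-martingale $Y$ starting at $y_0$, both with values in $[0,K]$. Their gap is
$$\Delta(X,Y)=\mathbb E\big[\psi_e(Y_e)+X_eY_e-\hat\varphi_e(X_e)\big]=\mathbb E\psi_e(Y_e)+y_0-\mathbb E\hat\varphi_e(X_e).\tag{10}$$
The integrand is nonnegative for all nonnegative $X_e$. Hence $0\le\widehat{\mathrm{val}}-\mathbb E\hat\varphi_e(X_e)\le\Delta(X,Y)$.

There is a pair $(X^*,Y^*)$ with gap zero. To see this, let $\hat V_u$ be the value function at $u$. By backward induction it is concave and piecewise linear, has slopes in $[0,K]$, and is constant beyond $K$. Call $(x,y)\in[0,K]^2$ *tight* at $u$ if $x$ maximizes $\hat V_u(x')-yx'$ over $x'\ge0$.

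At a market node, the set of maximizers for $y$ is the average of the children's sets. At a signal node, the set of supergradients at $x$ is the average of the children's sets. These sets lie in $[0,K]$, except when $y=0$ or $x=0$ respectively. In those cases they are half-lines starting in $[0,K]$, and the averaging property survives intersection with $[0,K]$. A tight pair $(1,y)$ at the root can thus be propagated to tight pairs at all leaves.

Choose $y'\in[1,2]$ so that
$$Y'=(1-K^{-3})Y^*+K^{-3}y'$$
starts at a multiple $y_0$ of $K^{-3}$. Then $y_0\in[K^{-3},K-K^{-3}]$, and convexity gives $\Delta(X^*,Y')\le3K^{-3}$.

The algorithm runs Step 3 in parallel for all multiples of $K^{-3}$ in this interval. We analyze the run with the value $y_0$ just chosen.

**Step 3. Contraction.** Start from constant $X$ and $Y$, so that $\Delta\le K+1$. At each iteration, let $\delta$ be the larger of $1/K$ and the estimated gap plus $\zeta$.

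Suppose that the current gap $\Delta$ is at least $1/K$. By (10), the improvements obtained by replacing $X$ with $X^*$ and by replacing $Y$ with $Y'$ sum to at least $\Delta-3K^{-3}$. One of them is therefore at least $\delta/4$. We treat the first case. The second is identical, with $X,A_0$ exchanged for $Y,A_0^c$.

On $[0,K]$, the function $F_e(x)=\psi_e(Y_e)+xY_e-\hat\varphi_e(x)$ is convex and $K$-Lipschitz, with values in $[0,K^2+1]$. Extend it linearly with slope $-\Lambda$ to the left and slope $\Lambda$ to the right. Apply Proposition 2 with
$$G_e(z)=F_e(X_e)-F_e(X_e+z),\qquad \mu_e=F_e(X_e),\qquad Z^*=X^*-X.$$
It gives a martingale $X^+=X+Z$ with
$$\mathbb EF_e(X^+_e)\le\Big(1-\frac1{3\cdot10^4L^2}\Big)\Delta.$$
In particular, $\mathbb E\operatorname{dist}(X_e^+,[0,K])\le(K+2)/\Lambda$.

To restore the bounds, stop $X^+$ at the first node that has a child at distance more than $K^{-8}$ from $[0,K]$. The distance is a submartingale, so this happens with probability at most $2(K+2)K^8/\Lambda\le3K^{-5}$.

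Next, contract the stopped martingale towards its starting point by the factor $1-K^{-5}$. The starting point is at least $K^{-3}$ from both endpoints, so the result lies in $[0,K]$. On unstopped paths it is within $2K^{-4}$ of the projection of $X_e^+$ onto $[0,K]$. These two changes raise the expectation of $F_e$ by $O(K^{-3})$, which is less than half the improvement.

The algorithm constructs both the primal and the dual candidate. It retains whichever of these and the current pair has the smallest estimated gap. While the gap is at least $1/K$, it shrinks by a factor $1-\Omega(L^{-2})$. It never increases by more than a negligible term. After $O(L^3)$ iterations it is at most $2/K$.

Every run produces a feasible $X$. The largest estimate of $\mathbb E\hat\varphi_e(X_e)$ over all runs is therefore within $6/K\le\varepsilon$ of $\mathrm{val}$. We have used $O(L^{69})$ layers, so Lemma 1 bounds the work by $\exp(O(L^{70}))$. ∎

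## EC.8. Proofs of Theorem 1 and Corollary 1

**Step 1. Value functions.** Fix $t$, $h$ and $w\ge0$. Choose $\kappa=2^{-k}\in(1/(4T),1/(2T)]$. For $j\ge t$, put
$$\theta_j=(1-\kappa)^{j-t}\ge\tfrac12,\qquad H_j=\prod_{i=t}^{j-1}\frac{\pi_i(m_i\mid\xi_{[i-1]})}{p_i(m_i\mid\xi_{[i-1]})}.$$

Represent stage $j$ as follows. It begins with $k$ levels of market nodes. One of the $2^k$ resulting nodes is a leaf, with function
$$X\mapsto\frac{U_j(w\kappa\theta_jX/H_j,\ \xi_{[j-1]})}{\kappa\theta_j}\in[0,8T].$$
Below each of the others, $\log_2b$ market levels generate $m_j$. Then $\log_2b$ signal levels generate $s_j$. After stage $T$, all leaves carry the zero function.

Consecutive market levels permit every nonnegative allocation with the prescribed mean. By concavity, identical subtrees may be given equal amounts. The constraint at stage $j$ is therefore
$$X=\kappa X_{\rm leaf}+(1-\kappa)\sum_mp_j(m\mid\xi_{[j-1]})X_m.$$
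Multiplying by $w\theta_j/H_j$ turns this into the budget constraint in (1), with
$$c=w\kappa\theta_jX_{\rm leaf}/H_j,\qquad x(m)=w\theta_{j+1}X_m/H_{j+1}.$$
Backward induction shows that the value of the tree at the start of stage $j$ is $V_j(w\theta_jX/H_j,\xi_{[j-1]})/\theta_j$. At the root, with $X=1$, it is $V_t(w,h)$.

Pad early leaves with signal levels, and divide all leaf functions by $8T$. This gives an instance of (2) of depth $O(T\log(2bT))$. By Theorem 2 and the median of independent runs, we can estimate $V_t(w,h)$ with error and failure probability inverse polynomial in $bT/\varepsilon$, within the stated work bound.

**Step 2. The policy.** Put $\varepsilon_1=\varepsilon/(6T^2)$. At the current history, restrict the at most $b+1$ budget shares to multiples of $1/\lceil(b+1)/\varepsilon_1\rceil$.

Any feasible shares can be multiplied by $1-\varepsilon_1$ and rounded up to this grid without exceeding the budget. By concavity, monotonicity and nonnegativity, the restriction loses at most $T\varepsilon_1$ in (1).

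Estimate the polynomially many required values of $U_t$ and $V_{t+1}$ within $\varepsilon_1$, with total failure probability at most $\varepsilon_1$. The estimated objective is separable in the shares, so a knapsack recursion maximizes it in polynomial time. Implement the maximizer, which is always feasible.

The expected shortfall in (1) is at most $T\varepsilon_1+4\varepsilon_1+T\varepsilon_1\le\varepsilon/T$. Summed along the realized path, these shortfalls telescope in expectation to
$$V_1(w_1)-\mathbb E\sum_tU_t(c_t,\xi_{[t-1]}),$$
which is therefore at most $\varepsilon$. This proves Theorem 1.

For Corollary 1, ask the investor to compare a sure amount $c$ with a lottery paying $\bar c$ with probability $p$ and $0$ otherwise, conditional on $h$. The answer compares $U_t(c,h)$ with $p$. Bisection therefore answers each value query with $O(\log(bT/\varepsilon))$ comparisons. ∎
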